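# The safeguard in a norm-free alternating CQ algorithm and an arcsine law for balanced split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The norm-free alternating CQ algorithm of Yu and Wang divides a prescribed number $\rho_n$ by the larger of a gradient norm and a constant $\delta>0$. We ask what this safeguard does. We first show that, for given operators $A$ and $B$, one may take $\delta=0$ for all consistent constraints, starting points and admissible $\{\rho_n\}$ if and only if $B^*A=0$. We then study balanced problems, a class with affine constraints that includes the equation $x=y$. There the unguarded algorithm reduces to a composition of Boole transformations. If the initial gradient norm has a density, the rescaled residual converges in finite-dimensional distributions to the waiting time for the next zero of a Brownian motion. For such problems and starting points, with $\rho_n=c/(n+1)$, the guarded algorithm needs more than $\delta^{-p}$ iterations to settle within a fixed distance of the solution set with probability tending to $\frac2\pi\arcsin\frac1{\sqrt{2p}}$ as $\delta\to0$, for every $p\ge\frac12$.

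**MSC:** 47J25; 65J15; 37A40; 60F05

**Keywords:** Split equality problem; Alternating CQ algorithm; Variable stepsize; Boole transformation; Arcsine law

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The split equality problem (SEP) of Moudafi [12] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.\tag{1}$$
For $B=I$ it is the split feasibility problem of Censor and Elfving [6], for which Byrne [4] devised the CQ algorithm. We assume throughout that the solution set $S$ of (1) is nonempty. For iterates $(x_n,y_n)$ we write
$$r_n=Ax_n-By_n,\qquad g_n=g(r_n),\qquad g(r)=\max\{\|A^*r\|,\|B^*r\|\}.$$

The simultaneous CQ algorithm [5] is
$$x_{n+1}=P_C(x_n-\tau_nA^*r_n),\qquad y_{n+1}=P_Q(y_n+\tau_nB^*r_n).\tag{2}$$
Its classical stepsizes depend on $\|A\|$ and $\|B\|$, and several rules avoid this dependence; see [8, 11, 16]. Wang [16] takes $\tau_n=\rho_n/g_n$, where
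$$\rho_n>0,\qquad\sum_{n=0}^\infty\rho_n=\infty,\qquad\sum_{n=0}^\infty\rho_n^2<\infty.\tag{3}$$

The alternating CQ algorithm [12] uses the new value of $x$ at once:
$$\begin{cases}x_{n+1}=P_C(x_n-\tau_nA^*r_n),\\ y_{n+1}=P_Q(y_n+\tau_nB^*(Ax_{n+1}-By_n)).\end{cases}\tag{4}$$
Yu and Wang [18] proved that (4) converges weakly to a solution under (3) if
$$\tau_n=\frac{\rho_n}{\max\{g_n,\delta\}},\tag{5}$$
where $\delta>0$ is arbitrary. We call $\delta$ the *safeguard*.

The safeguard has no counterpart in Wang's rule, and it is the one place where the size of the operators can matter. Indeed, replacing $(A,B)$ by $(KA,KB)$ leaves Wang's iterates unchanged, whereas in (4)–(5) it amounts to replacing $\delta$ by $\delta/K^2$. This leads to the following question: *Can the safeguard be dropped, and if not, what does a small safeguard cost?*

In Section 3 we show that it can be dropped for all constraints, starting points and sequences (3) exactly when $B^*A=0$, in which case (4) coincides with (2). In Sections 4 and 5 we determine the cost on balanced problems (Definition 2.1), for a random starting point such that $g_0$ has a density. For $\rho_n=c/(n+1)$, the number of iterations needed to settle near $S$ is a *random* power of $1/\delta$. The exponent converges in law to $(1+\xi^2)/2$, where $\xi$ is standard Cauchy. Thus, for fixed $\delta$, every polynomial bound in the scale $K$ of the operators fails with a probability that stays positive as $K\to\infty$.

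The proofs rest on the observation that, on a balanced problem with $\delta=0$, a square root of the residual evolves under the maps $s\mapsto s-\rho_n/s$. For constant $\rho_n$ this is Boole's transformation [1, 2], whose action on Cauchy laws is classical [10]. For the iterates of a single map, arcsine laws for waiting times are due to Thaler [15] and their functional form to Sera [14]; see also [9]. The square-root limit in Section 4 is familiar from the central limit theorem for monotone convolution [17]. Since our map changes at every step and $\rho_n\to0$, we prove the required distributional limit directly. For an almost everywhere statement we use a theorem of [3] on compositions of inner functions. We know of no earlier work that connects these maps with (4) or gives a limit law for its number of iterations.

## 2 Preliminaries

Given $\{\rho_n\}$ satisfying (3), we put
$$t_n=\sum_{k<n}\rho_k,\qquad\Sigma=\sum_{k=0}^\infty\rho_k^2.$$
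For $t\ge0$, we denote by $n(t)$ the index with $t_{n(t)}\le t<t_{n(t)+1}$. Then $t-t_{n(t)}\to0$ as $t\to\infty$. The symbol $\Rightarrow$ stands for convergence in distribution, and $\xi$ for a standard Cauchy variable.

**Definition 2.1** The SEP is *affine* if $C$ and $Q$ are translates of closed linear subspaces $U$ and $V$. In this case we put
$$\Lambda_A=AP_UA^*,\qquad\Lambda_B=BP_VB^*.$$
An affine SEP is *balanced* if $\Lambda_A=\Lambda_B=\lambda\Pi$ for some $\lambda>0$ and some nonzero orthogonal projection $\Pi$.

For example, the unconstrained problem is balanced if $AA^*=BB^*=\lambda I$, as for two tight frames with the same bound. The problem with $C=\mathbb Ru$ and $Q=\mathbb Rv$ is balanced if $u,v$ are unit vectors with $Au=Bv\ne0$. Such vectors exist whenever neither operator is injective and the two ranges share a nonzero vector.

**Lemma 2.2** ([18, Lemma 2.10]) *Assume (3). If $u_n\ge0$, $\sum\rho_nu_n<\infty$ and $|u_{n+1}-u_n|=O(\rho_n)$, then $u_n\to0$.*

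Let $\mathbb H$ be the open upper half-plane. For $z\in\mathbb H$, the variable $\operatorname{Re}z+\xi\operatorname{Im}z$ has density
$$p_z(s)=\frac{\operatorname{Im}z}{\pi|s-z|^2}.$$
Let $\mathcal F$ be the class of holomorphic maps $F:\mathbb H\to\mathbb H$, constants included, that extend continuously to all but finitely many real points. Each $F\in\mathcal F$ defines a Markov transition
$$s\longmapsto\operatorname{Re}F(s)+\xi\operatorname{Im}F(s),$$
with $\xi$ independent of $s$. We denote its action on measures by $\mathcal L_F$. If $F$ is real on $\mathbb R$, the transition is simply $s\mapsto F(s)$. The next lemma follows a standard argument; compare [1, Chapter 6] and [10].

**Lemma 2.3** *Let $F,F_j\in\mathcal F$. Then*

(i) *$\mathcal L_Fp_z=p_{F(z)}$ for all $z\in\mathbb H$;*

(ii) *$\mathcal L_F$ maps $L^1(\mathbb R)$ into itself with norm at most $1$;*

(iii) *if $F_j\to F$ pointwise on $\mathbb H$, then $\mathcal L_{F_j}f\to\mathcal L_Ff$ in $L^1$ for every $f\in L^1$.*

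*Proof* For $k>0$, the characteristic function of $\mathcal L_Fp_z$ at $k$ is $\int e^{ikF(s)}p_z(s)\,ds$. Since $e^{ikF}$ is bounded and holomorphic, Poisson's formula gives the value $e^{ikF(z)}$. This proves (i).

A bounded function whose Poisson integral vanishes is zero almost everywhere. Hence the span of $\{p_z\}$ is dense in $L^1$. A Markov transition does not increase the total variation norm, and $z\mapsto p_z$ is continuous into $L^1$. So (ii) and (iii) follow from (i) by approximation. □

Let $W$ be a standard Brownian motion with $W_0=0$, and put
$$d_u=\inf\{v>u:W_v=0\}.$$
The function $u\mapsto d_u$ is nondecreasing and right-continuous. The components of $\{u>0:W_u\ne0\}$ are called *excursion intervals*.

**Lemma 2.4** ([13, Chapters III and XII])

(i) *Almost surely, the zero set of $W$ is closed and unbounded, has empty interior and has no isolated points. In particular $d_0=0$. Moreover, there are arbitrarily long excursion intervals.*

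(ii) *A fixed $u>0$ lies almost surely in an excursion interval, and the endpoints of this interval have a joint density.*

(iii) *Given $(W_v)_{v\le u}$, the variable $d_u-u$ has the law of $W_u^2/Z^2$, where $Z$ is an independent standard normal variable.*

For $h>0$, let $J_h(z)=\sqrt{z^2-h}$, the root being taken in $\mathbb H$. Then $J_h\in\mathcal F$. Its boundary value at $s\in\mathbb R$ is $\operatorname{sgn}(s)\sqrt{s^2-h}$ if $s^2\ge h$, and $i\sqrt{h-s^2}$ otherwise.

**Lemma 2.5** *Let $X_u=\operatorname{sgn}(W_u)\sqrt{d_u-u}$. Then $X_u$ has the law of $\sqrt u\,\xi$, and $X$ is a Markov process whose transition over a time $h$ is the one defined by $J_h$.*

*Proof* By Lemma 2.4(iii), $X_u$ has the law of $W_u/|Z|$, which is that of $\sqrt u\,\xi$.

Now condition on the path up to the stopping time $d_u$, which determines all $X_v$ with $v\le u$. If $X_u^2>h$, then $d_{u+h}=d_u$ and $X_{u+h}=\operatorname{sgn}(X_u)\sqrt{X_u^2-h}$. Otherwise $W$ restarts from zero at $d_u\le u+h$. By the strong Markov property, $X_{u+h}$ then has the law of
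$$\sqrt{u+h-d_u}\,\xi=\sqrt{h-X_u^2}\,\xi.\qquad\square$$

The last lemma is a special case of [3, Theorem C], transferred from the disc to $\mathbb H$.

**Lemma 2.6** ([3]) *Let $f_k$ be real rational functions mapping $\mathbb H$ into itself, with $f_k(i)=i$ and $\sup_k|f_k'(i)|<1$. Let $0<a_k\to\infty$ and $\sum1/a_k=\infty$. Then, for almost every $s\in\mathbb R$, we have $|f_k\circ\cdots\circ f_1(s)|>a_k$ for infinitely many $k$.*

## 3 The alternating iterative algorithm without safeguard

We consider the algorithm of [18], now allowing $\delta=0$.

**Algorithm 3.1** Choose $(x_0,y_0)\in C\times Q$, a constant $\delta\ge0$ and a sequence $\{\rho_n\}$ satisfying (3). If $g_n=0$, stop. Otherwise compute $(x_{n+1},y_{n+1})$ by (4) and (5).

The algorithm stops only at a solution, since for $(x^*,y^*)\in S$,
$$\|r_n\|^2=\langle A^*r_n,x_n-x^*\rangle-\langle B^*r_n,y_n-y^*\rangle.$$
On an affine problem, (4) gives
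$$Ax_{n+1}=Ax_n-\tau_n\Lambda_Ar_n,\qquad r_{n+1}=R_{\tau_n}r_n,\qquad R_\tau:=(I-\tau\Lambda_B)(I-\tau\Lambda_A).\tag{6}$$

**Theorem 3.2** *For given $A$ and $B$, the following are equivalent.*

(i) *For all $C,Q$ with $S\ne\emptyset$, all starting points and all $\{\rho_n\}$ satisfying (3), Algorithm 3.1 with $\delta=0$ stops or converges weakly to a solution.*

(ii) *$B^*A=0$.*

*Proof* Suppose that $B^*A=0$. Then (4) coincides with (2), and we recall the argument of [16, 18]. For $(x^*,y^*)\in S$, put $e_n=\|x_n-x^*\|^2+\|y_n-y^*\|^2$. Nonexpansiveness of the projections gives
$$e_{n+1}\le e_n-2\tau_n\|r_n\|^2+2\rho_n^2.$$
If the algorithm does not stop, then $\{e_n\}$ converges, $\{g_n\}$ is bounded, and $\sum\rho_n\|r_n\|^2<\infty$. Since $\|r_{n+1}-r_n\|=O(\rho_n)$, Lemma 2.2 yields $r_n\to0$. All weak cluster points therefore lie in $S$, and Opial's lemma gives (i).

Suppose next that $B^*A\ne0$. Choose unit vectors $u,v$ such that $a=Au$ and $b=Bv$ satisfy $\langle a,b\rangle\ne0$. Let $C=\mathbb Ru$ and $Q=\mathbb Rv$. The residuals lie in $E=\operatorname{span}\{a,b\}$, and
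$$\Lambda_Ar=\langle r,a\rangle a,\qquad\Lambda_Br=\langle r,b\rangle b.$$
On $E$, the function $g$ is a norm and $\Lambda_A+\Lambda_B$ is positive definite. Hence there are $\kappa,K_0>0$ such that, for all small $\tau>0$, the operator $R_\tau$ is invertible on $E$ and
$$\|R_\tau r\|\le(1-\kappa\tau)\|r\|,\qquad\|R_\tau r-r\|\le K_0\tau g(r)\qquad(r\in E).\tag{7}$$

We start with $\|r_0\|\ge1$ and construct $\{\rho_n\}$ in stages. Let stage $k\ge1$ begin at a residual $q$ with $\|q\|\ge k$. The choices $\rho=\tau g(q_j)$, $j=0,1,\dots$, produce the nonzero residuals $q_j=R_\tau^jq\to0$. By (7), the squares of these values of $\rho$ have sum $O(\tau)$. Fix $\tau$ so small that this sum is at most $2^{-k}$.

We claim that
$$\limsup_{j\to\infty}\frac{|\langle q_j,a\rangle|}{\|q_j\|}>0.\tag{8}$$
Otherwise a cluster point $\bar q$ of $q_j/\|q_j\|$ satisfies $\langle\bar q,a\rangle=\langle R_\tau\bar q,a\rangle=0$. The first equality gives $R_\tau\bar q=\bar q-\tau\langle\bar q,b\rangle b$, so the second gives $\langle\bar q,b\rangle=0$. This is impossible for a unit vector of $E$.

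Consider now a step with $\rho=2^{-k}$ taken from $q_j$. With $\sigma=2^{-k}/g(q_j)$, it leads to
$$R_\sigma q_j=q_j-\sigma(\Lambda_A+\Lambda_B)q_j+\sigma^2\langle q_j,a\rangle\langle a,b\rangle b.$$
The first two terms are bounded in $j$, and the third is unbounded by (8). Choose $j$ with $\|q_j\|\le\frac12$ and $\|R_\sigma q_j\|\ge k+1$, and end the stage with this step.

By (7), each stage contributes at least $1/(2K_0)$ to $\sum\rho_n$. Stage $k$ contributes at most $2^{-k}+4^{-k}$ to $\sum\rho_n^2$. Thus (3) holds while $\{r_n\}$ is unbounded, and (i) fails. □

The stepsizes in this proof were chosen adversely. When $\Lambda_A=\Lambda_B$ has finite spectrum, no choice of stepsizes helps.

**Theorem 3.3** *Let the SEP be affine, and suppose that $\Lambda_A=\Lambda_B=:\Lambda$ is nonzero and has finite spectrum. For every $\{\rho_n\}$ satisfying (3), Algorithm 3.1 with $\delta=0$ either stops or satisfies $\|x_n\|\to\infty$. If the spaces are finite-dimensional, the second alternative holds for almost every starting point in $C\times Q$.*

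*Proof* Since $\ker\Lambda=\ker P_UA^*=\ker P_VB^*$, all residuals lie in $E=(\ker\Lambda)^\perp$. Suppose that the algorithm does not stop. Write $r_0=\sum_{i=1}^mv_i$, where the $v_i\ne0$ are orthogonal eigenvectors of $\Lambda$ with eigenvalues $\lambda_i>0$. By (6),
$$r_n=\sum_i\theta_{n,i}v_i,\qquad\theta_{n,i}=\prod_{k<n}(1-\tau_k\lambda_i)^2\ge0.$$
With $q=\sum_iv_i/(\lambda_i\|v_i\|)$, we obtain
$$\langle Ax_n-Ax_{n+1},q\rangle=\tau_n\sum_i\theta_{n,i}\|v_i\|\ge\tau_n\|r_n\|\ge\frac{\rho_n}{\max\{\|A\|,\|B\|\}}.$$
Summing over $n$ gives $\|x_n\|\to\infty$.

In finite dimensions, $g$ is a norm on $E$, so it is differentiable along almost every ray from the origin. The map
$$\Phi_n(r)=(I-\tau\Lambda)^2r,\qquad\tau=\rho_n/g(r),$$
is locally Lipschitz on $E\setminus\{0\}$. At points of such a ray,
$$D\Phi_n(r)h=(I-\tau\Lambda)^2h+2\tau\langle\nabla g(r),h\rangle\Lambda(I-\tau\Lambda)\frac r{g(r)}.$$
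Both $\nabla g(r)$ and $r/g(r)$ are constant on the ray. So $\det D\Phi_n$ is there a polynomial in $\tau$ with value $1$ at $\tau=0$. Hence $\det D\Phi_n\ne0$ almost everywhere, and the area formula shows that preimages of null sets under $\Phi_n$ are null. The initial residuals for which the algorithm stops therefore form a null set in $E$. Since $(x_0,y_0)\mapsto r_0$ is an affine map of $C\times Q$ onto $E$, the proof is complete. □

**Remark 3.4** Theorem 3.3 covers the unconstrained problem with $A=B$ for every nonzero matrix $A$. On these problems the simultaneous algorithm converges with the same stepsize rule.

## 4 The residual on balanced problems

From now on, the SEP is balanced. We measure the residual by
$$w_n=g_n/\lambda.$$
All residuals lie in the range of $\Pi$, and $\Lambda_A+\Lambda_B=2\lambda\Pi$. Hence
$$\sqrt\lambda\,\|r_n\|\le g_n\le\max\{\|A\|,\|B\|\}\|r_n\|,\qquad\operatorname{dist}((x_n,y_n),S)=\frac{\|r_n\|}{\sqrt{2\lambda}}.\tag{9}$$
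So $w_n$ is comparable to the distance from $S$. By (6), $r_{n+1}=(1-\lambda\tau_n)^2r_n$, and therefore
$$w_{n+1}=\Big(1-\frac{\rho_n}{\max\{w_n,\delta/\lambda\}}\Big)^2w_n.\tag{10}$$

In the rest of this section $\delta=0$. For $m<n$, let $F_{m,n}$ be the composition of the maps $z\mapsto z-\rho_k/z$, applied in the order $k=m,\dots,n-1$.

**Lemma 4.1** *Let $s_0^2=w_0>0$ and $s_{n+1}=s_n-\rho_n/s_n$.*

(i) *We have $w_n=s_n^2$, and the algorithm stops for only countably many values of $w_0$.*

(ii) *If it does not stop, then $D_n=t_n+w_n/2$ satisfies*
$$D_{n+1}-D_n=\frac{\rho_n^2}{2w_n},\tag{11}$$
*and $\liminf_nw_n=0$.*

(iii) *Each $F_{m,n}$ is a real rational map in $\mathcal F$, and*
$$\big|F_{m,n}(z)^2-z^2+2(t_n-t_m)\big|\le\frac{\Sigma}{(\operatorname{Im}z)^2}\qquad(z\in\mathbb H).\tag{12}$$

*Proof* For $\delta=0$, equation (10) reads
$$w_{n+1}=w_n-2\rho_n+\rho_n^2/w_n.$$
This gives $w_n=s_n^2$ and (11). Each $F_{0,n}$ has finitely many zeros, which completes (i). If $\liminf w_n>0$, then (11) makes $\{D_n\}$ bounded, contrary to $D_n\ge t_n$.

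For (iii), let $z_m=z$ and $z_{k+1}=z_k-\rho_k/z_k$. Then $\operatorname{Im}z_{k+1}\ge\operatorname{Im}z_k$ and $z_{k+1}^2=z_k^2-2\rho_k+\rho_k^2/z_k^2$. Summation gives (12). □

**Theorem 4.2** *Let the SEP be balanced, let $\delta=0$, and assume (3). Suppose that the starting point is random and that $g_0$ has a density. Then, as $T\to\infty$,*
$$\Big(\frac{w_{n(Tu)}}{2T}\Big)_{u>0}\Rightarrow(d_u-u)_{u>0}$$
*in the sense of finite-dimensional distributions. In particular $w_n/(2t_n)\Rightarrow\xi^2$, and $\|r_n\|\to\infty$ in probability.*

*Proof* Let $f$ be the density of $s_0=\sqrt{w_0}$. Fix $0<u_1<\dots<u_k$, put $n_j=n(Tu_j)$, and define
$$G_1(z)=\frac{F_{0,n_1}(z)}{\sqrt{2T}},\qquad G_j(z)=\frac{F_{n_{j-1},n_j}(\sqrt{2T}\,z)}{\sqrt{2T}}\quad(j\ge2).$$
By (12), $G_1(z)^2\to-u_1$ and $G_j(z)^2\to z^2-(u_j-u_{j-1})$. All these maps take values in $\mathbb H$. Hence $G_1\to i\sqrt{u_1}$ and $G_j\to J_{u_j-u_{j-1}}$ pointwise on $\mathbb H$.

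For bounded measurable functions $\phi_1,\dots,\phi_k$,
$$\mathbb E\prod_{j=1}^k\phi_j\Big(\frac{s_{n_j}}{\sqrt{2T}}\Big)=\int\phi_k\,\mathcal L_{G_k}\big(\phi_{k-1}\cdots\mathcal L_{G_2}(\phi_1\mathcal L_{G_1}f)\big)\,ds.$$
By Lemma 2.3, the operators on the right are uniformly bounded and converge strongly on $L^1$. By Lemma 2.5, the limit of the integral is $\mathbb E\prod_j\phi_j(X_{u_j})$. Thus $(s_{n_j}/\sqrt{2T})_j\Rightarrow(X_{u_j})_j$, and squaring proves the first assertion. For the others, take $T=t_n$ and $u=1$, and use (9). □

The growth of individual orbits is described by an integral test. It has the same form as the test of Chung and Erdős [7] for gaps between the zeros of a random walk.

**Theorem 4.3** *Let the SEP be balanced, let $\delta=0$, and assume (3). Let $\ell:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Then, for almost every $w_0>0$,*
$$\limsup_{n\to\infty}\frac{w_n}{t_n\ell(t_n)}=\begin{cases}0,&\text{if }\int_1^\infty\frac{dt}{t\sqrt{\ell(t)}}<\infty,\\[2pt] \infty,&\text{otherwise.}\end{cases}$$

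*Proof* Give $s_0$ the density $p_i$. The maps $F_{0,n}$ preserve the imaginary axis, so $F_{0,n}(i)=i\sigma_n$, where $\sigma_n^2=2t_n+O(1)$ by (12). By Lemma 2.3(i), $s_n$ has the law of $\sigma_n\xi$. Put $n_k=n(2^k)$ and $\ell_k=\ell(2^k)$. The integral is finite exactly when $\sum\ell_k^{-1/2}<\infty$.

Suppose that this sum is finite. For each $K>0$,
$$\mathbb P(w_{n_{k+1}}>K2^k\ell_k)=O(\ell_k^{-1/2}).$$
By the Borel–Cantelli lemma, $w_{n_{k+1}}=o(2^k\ell_k)$ almost surely. For $2^k\le t_n<2^{k+1}$, the monotonicity of $\{D_n\}$ gives
$$w_n\le2D_{n_{k+1}}\le2^{k+2}+w_{n_{k+1}}=o(t_n\ell(t_n)).$$

Suppose that the sum is infinite. The maps
$$f_k(z)=F_{n_{k-1},n_k}(\sigma_{n_{k-1}}z)/\sigma_{n_k}$$
fix $i$. By (12), they converge locally uniformly to $\sqrt{(z^2-1)/2}$, whose derivative at $i$ is $\frac12$. Hence $|f_k'(i)|\le\frac34$ for all $k$ greater than some $k_0$. Apply Lemma 2.6 to these maps, with $a_k=\sqrt{K\ell_k}$ and initial point $s_{n_{k_0}}/\sigma_{n_{k_0}}$, which has a density. Almost surely, $w_{n_k}>K\ell_k\sigma_{n_k}^2$ infinitely often. Since $K\in\mathbb N$ is arbitrary and $\ell_k\ge\ell(t_{n_k})$, the upper limit is infinite. □

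## 5 The number of iterations

We now allow $\delta>0$ again. For a tolerance $\varepsilon>0$, let
$$N_\varepsilon=\min\{n:g_n\le\varepsilon\}.$$
If $0\le\delta\le\varepsilon$, the iterates up to index $N_\varepsilon$ agree with those for $\delta=0$. So $N_\varepsilon$ does not depend on $\delta\in[0,\varepsilon]$, and it is finite by Lemma 4.1. We work under the following assumptions.

(A1) The SEP is balanced.

(A2) The starting point is random with a fixed law, under which $g_0$ has a density.

Let $\psi:(0,\infty)\to[0,\infty]$ be nonincreasing and neither identically $0$ nor identically $\infty$. Define
$$\Gamma_\psi=\inf\{\gamma:(\gamma,\gamma')\text{ is an excursion interval of }W\text{ with }\gamma'-\gamma>\psi(\gamma)\}.$$
By Lemma 2.4(i), $0<\Gamma_\psi<\infty$ almost surely.

**Theorem 5.1** *Assume (A1) and (A2), and let $\{\rho_n\}$ be nonincreasing and satisfy (3). Let $\varepsilon\to0$ along a sequence, with $0\le\delta\le\varepsilon$, and put $\eta=\varepsilon/\lambda$. Suppose that $T=T(\varepsilon)\to\infty$ and that*
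$$\frac{\rho_{n(Tu)}^2}{2\eta T}\to\psi(u)\tag{13}$$
*at every continuity point $u$ of a function $\psi$ as above. Then $t_{N_\varepsilon}/T\Rightarrow\Gamma_\psi$.*

*Proof* We may take $\delta=0$. Write $N=N_\varepsilon$. By (11), $N$ is the first index with
$$D_{N+1}-D_N\ge\frac{\rho_N^2}{2\eta}.\tag{14}$$

Let $\mathcal D$ be a countable dense set of continuity points of $\psi$. By Theorem 4.2, $(D_{n(Tu)}/T)_{u\in\mathcal D}\Rightarrow(d_u)_{u\in\mathcal D}$ in $\mathbb R^{\mathcal D}$. The family on the left determines $w_0$, as one sees by taking $Tu<\rho_0$. Hence it determines the whole sequence $\{w_n\}$. By Skorokhod's representation theorem, we may therefore realize these sequences, one for each $\varepsilon$, together with $W$ so that almost surely
$$D_{n(Tu)}/T\to d_u\qquad(u\in\mathcal D).\tag{15}$$

By Lemma 2.4(ii), almost surely every positive zero of $W$ is a continuity point of $\psi$. Applying the same lemma at rational times, we see that almost surely no excursion interval $(\gamma,\gamma')$ has $\gamma'-\gamma=\psi(\gamma)$. Fix an outcome with these properties for which (15) and Lemma 2.4(i) hold. We show that $t_N/T\to\Gamma_\psi$.

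*Upper bound.* Let $(\gamma,\gamma')$ be an excursion interval with $\gamma'-\gamma>\psi(\gamma)$. Take $u,v\in\mathcal D$ with $u<\gamma<v<\gamma'$, so close to $\gamma$ that $\gamma'-v>\psi(u)$. Since $d_u\le\gamma$ and $d_v=\gamma'$, relation (15) gives $D_{n(Tv)}-D_{n(Tu)}\to\infty$.

By (11), the indices $k$ with $w_k\ge1$ contribute at most $\Sigma/2$ to this difference. So, for small $\varepsilon$, there is a last index $j\in[n(Tu),n(Tv))$ with $w_j<1$. It satisfies $D_j\le Tv+\frac12$ and $D_{j+1}\ge D_{n(Tv)}-\Sigma/2$. Thus
$$D_{j+1}-D_j\ge T(\gamma'-v+o(1)).$$
On the other hand, by (13),
$$\frac{\rho_j^2}{2\eta}\le\frac{\rho_{n(Tu)}^2}{2\eta}=T(\psi(u)+o(1)).$$
By (14), $N\le j$ and $t_N\le Tv$ for small $\varepsilon$. Letting $v\downarrow\gamma$ and taking the infimum over the intervals, we obtain $\limsup t_N/T\le\Gamma_\psi$.

*Lower bound.* Let $t_N/T\to\gamma$ along a subsequence. If $v\in\mathcal D$ and $v>\gamma$, then eventually $N+1\le n(Tv)$, and (14) gives
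$$D_{n(Tv)}-t_N\ge D_{N+1}-D_N\ge\frac{\rho_{n(Tv)}^2}{2\eta}.$$
Hence $d_v-\gamma\ge\psi(v)$. Letting $v\downarrow\gamma$, we get
$$d_\gamma-\gamma\ge\psi(\gamma+).\tag{16}$$
Since $d_0=0<\psi(0+)$, it follows that $\gamma>0$.

If $u\in\mathcal D$ and $u<\gamma$, then eventually $D_{n(Tu)}\le D_N\le t_N+\eta/2$, so $u\le d_u\le\gamma$. Thus $\gamma$ is a zero of $W$, and therefore a continuity point of $\psi$. If $\psi(\gamma)>0$, then (16) shows that $(\gamma,d_\gamma)$ is an excursion interval of length at least $\psi(\gamma)$, and equality has been excluded. If $\psi(\gamma)=0$, then excursion intervals begin in $[\gamma,\gamma+h)$ for every $h>0$, and $\psi$ vanishes at their left endpoints. In both cases $\gamma\ge\Gamma_\psi$. □

**Remark 5.2** Condition (13) can be met along subsequences for every nonincreasing $\{\rho_n\}$ satisfying (3). Take $T=\sup\{t:\rho_{n(t)}^2\ge2\eta t\}$. The left side of (13) is then at least $1$ for $u<1$ and at most $1$ for $u>1$, and Helly's selection theorem applies.

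**Corollary 5.3** *Assume (A1) and (A2). Let $\rho_n=c(n+1)^{-\alpha}$ with $c>0$ and $\frac12<\alpha<1$, and put $\psi(u)=u^{-2\alpha/(1-\alpha)}$. Then, as $\varepsilon\to0$ with $0\le\delta\le\varepsilon$,*
$$\Big(\frac{2\varepsilon}{c(1-\alpha)\lambda}\Big)^{1/(1+\alpha)}N_\varepsilon\Rightarrow\Gamma_\psi^{1/(1-\alpha)}.$$

*Proof* Let $m=(c(1-\alpha)/(2\eta))^{1/(1+\alpha)}$ and $T=cm^{1-\alpha}/(1-\alpha)$. Since $t_n\sim cn^{1-\alpha}/(1-\alpha)$, we have $n(Tu)\sim mu^{1/(1-\alpha)}$, and (13) follows. Theorem 5.1 gives $(N_\varepsilon/m)^{1-\alpha}\Rightarrow\Gamma_\psi$. □

For $\alpha=1$, the randomness moves from the constant into the exponent. In this case we can also determine when the iterates settle near $S$ for good. Fix $\theta>0$. For $\delta>0$, let $M_\delta$ be the least $m$ such that all iterates with index $n\ge m$ satisfy $\operatorname{dist}((x_n,y_n),S)\le\theta$.

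**Theorem 5.4** *Assume (A1) and (A2), and let $\rho_n=c/(n+1)$ with $c>0$. Then*
$$\frac{\log N_\varepsilon}{\log(1/\varepsilon)}\Rightarrow\frac{1+\xi^2}2\quad(\varepsilon\to0,\ 0\le\delta\le\varepsilon),\qquad\frac{\log M_\delta}{\log(1/\delta)}\Rightarrow\frac{1+\xi^2}2\quad(\delta\to0).$$
*In particular, for every $p\ge\frac12$,*
$$\lim_{\varepsilon\to0}\mathbb P(N_\varepsilon>\varepsilon^{-p})=\lim_{\delta\to0}\mathbb P(M_\delta>\delta^{-p})=\frac2\pi\arcsin\frac1{\sqrt{2p}}.$$

*Proof* Put $\eta=\varepsilon/\lambda$ and $T=\frac c2\log(1/\eta)$. Since $t_n=c\log(n+1)+O(1)$, the number $\rho_{n(Tu)}^2$ is comparable to $\eta^u$. So (13) holds with $\psi=\infty$ on $(0,1)$ and $\psi=0$ on $[1,\infty)$. By Lemmas 2.4 and 2.5, $\Gamma_\psi=d_1=1+X_1^2$, which has the law of $1+\xi^2$. Theorem 5.1 now proves the assertion on $N_\varepsilon$.

For $M_\delta$, take $\varepsilon=\delta$ and write $N=N_\delta$. Along any sequence $\delta\to0$, use the realization (15), in which $t_N/T\to d_1>1$ almost surely. Then $N=\eta^{-d_1/2+o(1)}$, so $\rho_N^2/\eta\to0$.

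From index $N$ on we follow the guarded recursion (10). If $\lambda\tau_n\le1$, then $w_{n+1}\le w_n$. Otherwise,
$$w_{n+1}\le\frac{\rho_n^2w_n}{\max\{w_n,\eta\}^2}\le\frac{\rho_n^2}\eta.$$
Therefore
$$\sup_{n\ge N}w_n\le\max\{\eta,\rho_N^2/\eta\}\to0.$$
By (9), $M_\delta\le N$ for small $\delta$.

On the other hand, let $v\in\mathcal D\cap(1,d_1)$. Eventually $n(Tv)<N$, so the guarded and unguarded sequences agree at index $n(Tv)$. By (15),
$$\frac{w_{n(Tv)}}{2T}\to d_1-v>0.$$
By (9), $M_\delta>n(Tv)$ for small $\delta$. Letting $v\uparrow d_1$, we obtain $t_{M_\delta}/T\to d_1$, which proves the assertion on $M_\delta$.

Finally, the limit law is continuous, and
$$\mathbb P(1+\xi^2>2p)=1-\frac2\pi\arctan\sqrt{2p-1}=\frac2\pi\arcsin\frac1{\sqrt{2p}}.\qquad\square$$

**Remark 5.5** In the setting of Theorem 5.4, keep $\delta>0$ fixed and replace $(A,B)$ by $(KA,KB)$. By the scaling noted in Section 1, for every $q\ge1$,
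$$\lim_{K\to\infty}\mathbb P(M_\delta>K^q)=\frac2\pi\arcsin\frac1{\sqrt q}.$$
In the limit, one half of the runs need more than $K^2$ iterations, and one third need more than $K^4$. The simultaneous algorithm with Wang's stepsize does not depend on $K$ at all.

**Remark 5.6** If $C=H_1$ and $Q=H_2$, the three algorithms of [18] coincide, so the results for unconstrained problems hold for each of them. Recursion (10) also governs all three when $A=B=I$ and $C,Q$ are closed convex sets containing the ray from $x_0$ through $y_0$. Indeed, the iterates remain on that ray, so no projection is active. For unbalanced problems the residual need not satisfy (10), and we make no claim about limit laws in that generality.
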